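# A Short Convergence Proof for Loopless Distributed Personalized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the convergence rate that Niu, Sun, Huang and Xu stated for their loopless distributed bilevel algorithm L-PDBO. We compare the inner-level iterates with the exact solutions at a moving average of the outer-level iterates. This average appears only in the analysis and is known one step in advance, so a single elementary recursion bound controls every error, including the consensus error. The proof requires no Taylor expansion of the solution maps and no weighted potential function. It recovers the full rate, with its dependence on the noise level and the network, under weaker assumptions and for an arbitrary cap on the step-size.**

## I. Introduction

In personalized distributed bilevel optimization (PDBO), $m$ nodes of a network share an outer-level variable $x$, and each keeps its own inner-level variable. Their goal is to solve

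$$\min_{x\in\mathbb R^n}\Phi(x)=\frac1m\sum_{i=1}^m\Phi_i(x),\qquad \Phi_i(x)=f_i(x,\theta_i^*(x)),\qquad \theta_i^*(x)=\arg\min_{\theta\in\mathbb R^p}g_i(x,\theta),\tag{1}$$

where $f_i$ may be nonconvex, $g_i$ is strongly convex in $\theta$, and derivatives are observed with variance at most $\sigma^2$. Niu *et al* [1] proposed the loopless algorithm L-PDBO for this problem. Their main theorem states that, with suitable step-sizes, the network average $\bar x^k$ satisfies

$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|\nabla\Phi(\bar x^k)\|^2=\mathcal O\left(\frac1{u(K+1)}+\frac{\sigma}{(K+1)^{1/2}}+\frac1{(1-\rho)^{2/3}(K+1)^{2/3}}\right),\tag{2}$$

where $u$ caps the step-size and $1-\rho$ measures the connectivity of the network.

The main difficulty is that the inner-level iterates chase targets which are themselves driven by noise. Existing analyses deal with this in three main ways. The first, used in [1] following [2], [3] (see also [4]), expands the solution maps to second order and balances the resulting cross terms in a weighted potential function. For loopless methods this requires higher-order smoothness. The second adds a moving average of the gradient estimates to the method [5]–[7], and thus concerns a different algorithm. The third keeps the algorithm and introduces auxiliary sequences. Huang *et al* [8] remove the higher-order smoothness in the centralized case by running a separate frozen recursion for each terminal time, which leads to weighted sums over pairs of times. Chandak [9], for contractive problems, subtracts from the slow iterate an averaged noise sequence that goes back to [10]. This last device is the closest to ours. Recently, a centralized alternating method has also been analyzed under samplewise regularity assumptions [11].

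**Main Contributions of This Work:** We prove (2) by applying one elementary bound (Proposition 2) five times and the usual descent inequality once. As in [9], the targets are evaluated along an auxiliary sequence that is known one step in advance. Our choice is the moving average of $\bar x^k$, taken at the rate of the inner-level updates. With this choice, one distance controls the motion of the targets, the lag of the average and the disagreement among nodes. No cross terms, double sums or potential weights remain. The proof also dispenses with the higher-order smoothness of the solution maps and with the almost sure bound on the auxiliary variables used in [1].

## II. Algorithm and Proof Development

Write $H_i=\nabla^2_{\theta\theta}g_i$ and $B_i=\nabla^2_{x\theta}g_i$, and define

$$G_i(x,\theta)=\nabla_\theta g_i,\qquad R_i(x,\theta,v)=H_iv-\nabla_\theta f_i,\qquad S_i(x,\theta,v)=\nabla_xf_i-B_iv,\tag{3}$$

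with all derivatives evaluated at $(x,\theta)$. Let $v_i^*(x)$ be the value of $H_i^{-1}\nabla_\theta f_i$ at $(x,\theta_i^*(x))$. A hat on a map in (3) means that its derivatives are replaced by fresh stochastic estimates. In this notation the method of [1] reads as follows.

---

**Algorithm 1** L-PDBO [1]

Start from $x_i^0=\tilde x$ and given vectors $\theta_i^0,v_i^0$. For $k=0,\dots,K$, every node $i$ computes

$$x_i^{k+1}=\sum\nolimits_jw_{ij}x_j^k-\alpha s_i^k,\qquad s_i^k=\hat S_i(x_i^k,\theta_i^k,v_i^k),\tag{4a}$$

$$\theta_i^{k+1}=\theta_i^k-\beta\,\hat G_i(x_i^k,\theta_i^k),\tag{4b}$$

$$v_i^{k+1}=v_i^k-\lambda\,\hat R_i(x_i^k,\theta_i^k,v_i^k).\tag{4c}$$

The first direction $s_i^0$ may instead be any prescribed vector.

---

Throughout, $\beta=c_\beta\alpha$, $\lambda=c_\lambda\alpha$ and $c=\min\{c_\beta,c_\lambda\}$, and a bar denotes the average over nodes. The proof rests on two strategies.

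**(S1) A Moving Average as the Reference Point:** The natural target $\theta_i^*(\bar x^k)$ makes random jumps of size about $\alpha\sigma$, which need not be centered. Treating them as a bias leaves an error of order $\sigma\alpha/\beta$, which does not vanish. We use the targets $\theta_i^*(z^k)$ and $v_i^*(z^k)$ instead, where

$$z^0=\tilde x,\qquad z^{k+1}=z^k+\gamma(\bar x^k-z^k),\qquad \gamma=\min\{\beta,\lambda\}=c\alpha.\tag{5}$$

The point $z^{k+1}$ is determined before the samples of step $k$ are drawn. Since iterate averaging is a form of momentum [12], (5) can be viewed as moving the momentum of [5]–[7] from the algorithm into the proof.

**(S2) One Norm for All Errors:** We measure each error by its root mean square over nodes, iterations and randomness. The estimates then combine by the triangle inequality, in the manner of a small-gain argument (cf. [13]).

## III. Convergence Analysis

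We first state the assumptions and two preliminary facts, and then derive the theorem from three lemmas.

### A. Standard Assumptions

Fix $0<\mu\le\ell$. Matrices carry the operator norm, and Lipschitz continuity is joint in $(x,\theta)$. Let $\mathcal F^k$ be generated by all $x_i^j,\theta_i^j,v_i^j$ with $j\le k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F^k]$.

*Assumption 1 (**Outer-level functions**):* Each $\nabla f_i$ is $\ell$-Lipschitz and bounded in norm by $\ell$.

*Assumption 2 (**Inner-level functions**):* Each $g_i$ is $C^2$, with $\mu I\preceq H_i\preceq\ell I$ and $\|B_i\|\le\ell$. Both $H_i$ and $B_i$ are $\ell$-Lipschitz.

*Assumption 3 (**Stochastic estimates**):* Given $\mathcal F^k$, each of the five derivative estimates in (4) is unbiased and has mean-square error at most $\sigma^2$.

*Assumption 4 (**Network**):* The matrix $W=[w_{ij}]$ is doubly stochastic, and $\rho=\|W-J\|^2<1$, where $J=1_m1_m^{\mathrm T}/m$.

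These conditions follow from Assumptions 1–4 of [1], and only the joint Lipschitz continuity of $\nabla f_i$ needs comment. In [1], $\nabla_xf_i$ is Lipschitz in $x$ and $\nabla_\theta f_i$ is Lipschitz in $\theta$. Moreover, $\|\nabla_xf_i\|\le C_{f,x}$, and the mixed Hessian of $f_i$ is $L_{f,\theta x}$-Lipschitz in $\theta$. Expanding $\nabla_xf_i$ over a unit step in $\theta$ bounds the mixed Hessian by $2C_{f,x}+L_{f,\theta x}/2$, which supplies the two remaining Lipschitz bounds.

### B. Technical Preliminaries

The first proposition collects standard facts (cf. [14]).

*Proposition 1 (**Solution maps**):* Under Assumptions 1 and 2, $\|v_i^*\|\le M:=\ell/\mu$. There is a constant $L\ge\max\{1,\ell\}$, depending only on $\mu$ and $\ell$, such that $\|\nabla\Phi\|\le L$ and the maps $\theta_i^*$, $v_i^*$, $\nabla\Phi$ are $L$-Lipschitz. Moreover, for all $x,z,\theta,v$,

$$\begin{aligned}
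\|G_i(x,\theta_i^*(z))\|&\le L\|x-z\|,\\
\|R_i(x,\theta,v_i^*(z))\|&\le L\big(\|x-z\|+\|\theta-\theta_i^*(z)\|\big),\\
\|S_i(x,\theta,v)-\nabla\Phi_i(z)\|&\le L\big(\|x-z\|+\|\theta-\theta_i^*(z)\|+\|v-v_i^*(z)\|\big).
\end{aligned}\tag{6}$$

*Proof:* See Appendix VI-A. ∎

For a family $y=(y_1,\dots,y_m)$, and for a random sequence $(y^k)$ of families, put

$$|y|^2=\frac1m\sum_{i=1}^m\|y_i\|^2,\qquad \|y\|_K^2=\frac1{K+1}\sum_{k=0}^K\mathbb E|y^k|^2 .$$

A single vector or scalar is identified with $m$ copies of itself. Thus $|\bar y|\le|y|$ and $|y-\bar y|\le|y|$, and the left side of (2) is $\|\nabla\Phi(\bar x)\|_K^2$.

Let $h^k=\mathbb E_ks^k$. Denote the noises of step $k$ by $\eta_x^k=s^k-h^k$, $\eta_\theta^k=\hat G-G$ and $\eta_v^k=\hat R-R$. By Assumption 3, each is conditionally centered, with conditional second moment at most $\sigma^2(1+\|v_i^k\|)^2$ at node $i$. Hence

$$\|\eta_x\|_K,\ \|\eta_\theta\|_K,\ \|\eta_v\|_K\le\sigma(1+\|v\|_K).\tag{7}$$

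The maps (3) grow at most linearly, so by induction all iterates are square-integrable and all norms below are finite.

*Proposition 2 (**Damped recursions**):* Let $(y^k)$ be adapted and square-integrable, with $y^0$ deterministic and fluctuations $\zeta^k=y^{k+1}-\mathbb E_ky^{k+1}$. Suppose that, for some $\tau\in(0,1]$ and random variables $b^k\ge0$,

$$|\mathbb E_ky^{k+1}|\le(1-\tau)|y^k|+\tau b^k,\qquad 0\le k\le K.$$

Then

$$\|y\|_K\le\|b\|_K+\frac{|y^0|}{\sqrt{\tau(K+1)}}+\frac{\|\zeta\|_K}{\sqrt\tau}.\tag{8}$$

*Proof:* See Appendix VI-B. ∎

### C. Main Results

Assumptions 1–4 are in force from now on. Let $\Delta\ge0$ be any upper bound on $\Phi(\tilde x)-\mathbb E\Phi(\bar x^{K+1})$, for example $\Phi(\tilde x)-\inf\Phi$. Define

$$\varepsilon=\frac1{\sqrt{\alpha(K+1)}}+\sigma\sqrt\alpha+\frac\alpha{1-\rho},\qquad
\frac1{\varepsilon_0}=2\max\left\{L,\ Lc_\beta,\ Lc_\lambda,\ \frac{|v^0|+c_\lambda}{\sqrt{\mu c_\lambda}}\right\}.\tag{9}$$

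We aim at a bound of order $\varepsilon^2$. Since $\nabla\Phi$ is bounded, only the case $\varepsilon\le\varepsilon_0$ needs work. In that case $\varepsilon\le1$ and $\alpha,\beta,\lambda\le1/(2L)$, because $\alpha\le\varepsilon$.

The letter $C$ denotes constants that depend only on $\mu,\ell,c_\beta,c_\lambda$ and on a bound for $|\theta^0-\theta^*(\tilde x)|$, $|v^0|$ and, if it is prescribed, $|s^0|$. In particular, $C$ is independent of $\alpha,K,\sigma,\rho$ and $m$.

*Lemma 1 (**Descent lemma**):* If $\varepsilon\le\varepsilon_0$, then

$$\|\nabla\Phi(\bar x)\|_K^2+\frac12\|\bar h\|_K^2\le\frac{2\Delta}{\alpha(K+1)}+\|\bar h-\nabla\Phi(\bar x)\|_K^2+L\alpha\|\eta_x\|_K^2.\tag{10}$$

*Proof:* See Appendix VI-C. ∎

It remains to absorb the hypergradient error into the term $\frac12\|\bar h\|_K^2$. The next two lemmas link them through the distance from the local iterates to the moving average.

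*Lemma 2 (**Distance to the moving average**):* If $\varepsilon\le\varepsilon_0$, then the three noise norms in (7) are at most $C\sigma$, and

$$\|x-z\|_K\le\frac1c\|\bar h\|_K+C\varepsilon.\tag{11}$$

*Proof:* See Appendix VI-D. ∎

*Lemma 3 (**Hypergradient errors**):* Let $A=2L(1+2L/\mu)^2$. If $\varepsilon\le\varepsilon_0$, then

$$\|\bar h-\nabla\Phi(\bar x)\|_K\le A\|x-z\|_K+C\varepsilon.\tag{12}$$

*Proof:* See Appendix VI-E. ∎

Since $A$ depends only on $\mu$ and $\ell$, we can choose $c\ge2A$, and the theorem follows.

*Theorem 1:* Let Assumptions 1–4 hold, and fix any $c_\beta,c_\lambda\ge2A$. For every $\alpha>0$ and $K\ge0$, Algorithm 1 with $\beta=c_\beta\alpha$ and $\lambda=c_\lambda\alpha$ satisfies

$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|\nabla\Phi(\bar x^k)\|^2\le C\left(\frac{1+\Delta}{\alpha(K+1)}+\alpha\sigma^2+\frac{\alpha^2}{(1-\rho)^2}\right).\tag{13}$$

In particular, for any positive $u,r_0,r_1,r_2$, the step-size

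$$\alpha=\min\left\{u,\ \left(\frac{r_0}{r_1\sigma^2(K+1)}\right)^{1/2},\ \left(\frac{r_0(1-\rho)^2}{r_2(K+1)}\right)^{1/3}\right\}\tag{14}$$

gives the rate (2), with an implied constant depending only on $C,\Delta,r_0,r_1,r_2$. The middle entry of (14) is omitted when $\sigma=0$.

*Proof:* See Appendix VI-F. ∎

*Remark 1:* Theorem 1 contains [1, Theorem 1], which asserts (2) for the step-size (14), for some ratios $c_\beta,c_\lambda$, and for $u$ below an explicit threshold. There, $r_0,r_1,r_2$ come from a potential function and are treated as constants in the $\mathcal O(\cdot)$ notation. The decrease of $\Phi$, which we display as $\Delta$, is part of that $r_0$. Here $u,r_0,r_1,r_2$ are arbitrary. Setting $\alpha=u/\sqrt{K+1}$ in (13) also gives the rate in [1, Remark 1].

*Remark 2:* The analysis in [1] uses the almost sure bound $\|v_i^k\|\le M$ of its Proposition 4. Bounded variance alone does not imply this bound, since Gaussian noise in the estimate of $\nabla_\theta f_i$ already makes $v_i^1$ unbounded. Our proof needs only a bound on $\|v\|_K$, which is one of the five applications of Proposition 2.

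## IV. An Illustrative Example

This section is not needed for the proof. It shows that some lower bound on the step-size ratios is necessary, even under the assumptions of [1].

Take $m=1$, $\sigma=0$ and $x,\theta\in\mathbb R^2\cong\mathbb C$, with

$$f=\sqrt{1+\|\theta\|^2},\qquad g=\tfrac12\|\theta-x\|^2,\qquad c_\beta=c_\lambda=\tfrac14 .$$

Then $\Phi(x)=\sqrt{1+\|x\|^2}$, and (4) is Euler's method with step $\alpha$ for the globally Lipschitz system

$$\dot x=-v,\qquad \dot\theta=\tfrac14(x-\theta),\qquad \dot v=\tfrac14\Big(\theta/\sqrt{1+\|\theta\|^2}-v\Big).$$

Substitution shows that $\theta=\sqrt3\,e^{\mathrm it/4}$, $x=(1+\mathrm i)\theta$, $v=(1-\mathrm i)\theta/4$ is a solution, along which $\|\nabla\Phi(x)\|^2=6/7$.

Start the algorithm on this orbit with the step-size (14), so that $\alpha$ is of order $K^{-1/3}$. The rate (2) would keep $\alpha\sum_{k\le K}\|\nabla\Phi(x^k)\|^2$ bounded as $K\to\infty$. However, Euler's method converges on every interval $[0,T]$, and $\alpha K\to\infty$. The lower limit of that sum is therefore at least $6T/7$ for every $T$, so (2) fails for these ratios.

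## V. Conclusions

This paper proved the convergence rate of L-PDBO by evaluating the inner-level targets at a moving average of the outer-level iterates. All error estimates then became instances of one recursion bound, and the step-size conditions reduced to one lower bound on the ratios $c_\beta$ and $c_\lambda$. We did not try to optimize the dependence of the constants on $\mu$ and $\ell$.

## VI. Appendix

### A. Proof of Proposition 1

The bound on $v_i^*$ follows from $\|H_i^{-1}\|\le1/\mu$. The implicit function theorem, applied to $G_i(z,\theta_i^*(z))=0$, shows that $\theta_i^*$ has Jacobian $-H_i^{-1}B_i^{\mathrm T}$. Hence $\theta_i^*$ is $M$-Lipschitz, and the chain rule gives

$$\nabla\Phi_i(z)=S_i(z,\theta_i^*(z),v_i^*(z)).$$

The map $H_i^{-1}$ is $\ell/\mu^2$-Lipschitz, because $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. Thus $v_i^*$ and $\nabla\Phi_i$ are sums of products of bounded Lipschitz maps, so they are bounded and Lipschitz.

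The three left sides of (6) vanish at $(x,\theta,v)=(z,\theta_i^*(z),v_i^*(z))$. The map $G_i$ is $\ell$-Lipschitz in $x$, and $S_i$ is $\ell$-Lipschitz in $v$. For $v=v_i^*(z)$, both $R_i$ and $S_i$ are $\ell(1+M)$-Lipschitz in $(x,\theta)$. This proves (6). ∎

### B. Proof of Proposition 2

By orthogonality and the convexity of the square,

$$\mathbb E|y^{k+1}|^2=\mathbb E|\mathbb E_ky^{k+1}|^2+\mathbb E|\zeta^k|^2\le(1-\tau)\mathbb E|y^k|^2+\tau\mathbb E(b^k)^2+\mathbb E|\zeta^k|^2 .$$

Summing over $0\le k\le K$ gives $\tau\|y\|_K^2\le|y^0|^2/(K+1)+\tau\|b\|_K^2+\|\zeta\|_K^2$. Divide by $\tau$ and take square roots. ∎

### C. Proof of Lemma 1

Since $W$ is doubly stochastic, $\bar x^{k+1}=\bar x^k-\alpha\bar s^k$. As $\nabla\Phi$ is $L$-Lipschitz,

$$\mathbb E_k\Phi(\bar x^{k+1})\le\Phi(\bar x^k)-\alpha\langle\nabla\Phi(\bar x^k),\bar h^k\rangle+\frac{L\alpha^2}2\big(\|\bar h^k\|^2+\mathbb E_k|\eta_x^k|^2\big).$$

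Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $L\alpha\le1/2$. Taking expectations, summing over $k$ and dividing by $\alpha(K+1)/2$ gives (10). ∎

### D. Proof of Lemma 2

*Size of $v$.* Since $\|I-\lambda H_i\|\le1-\mu\lambda$, (4c) gives $|\mathbb E_kv^{k+1}|\le(1-\mu\lambda)|v^k|+\mu\lambda M$, and the fluctuation is $-\lambda\eta_v^k$. By (8), (7) and (9),

$$\|v\|_K\le M+\frac{|v^0|}{\sqrt{\mu\lambda(K+1)}}+\sigma\sqrt{\frac\lambda\mu}\,(1+\|v\|_K)\le M+\frac12(1+\|v\|_K).$$

Hence $\|v\|_K\le2M+1$, and the noise norms in (7) are at most $C\sigma$.

Write $S_i^k=S_i(x_i^k,\theta_i^k,v_i^k)$. Then $h^k=S^k$, except possibly at $k=0$ when $s^0$ is prescribed. Since $\alpha\le1$ and $|S^k|\le\ell(1+|v^k|)$,

$$\|h-S\|_K\le C/\sqrt{K+1}\le C\varepsilon,\qquad \|h\|_K\le C.\tag{15}$$

*Consensus error.* With matrices acting on the node index, (4a) gives

$$x^{k+1}-\bar x^{k+1}=(W-J)(x^k-\bar x^k)-\alpha(s^k-\bar s^k),\qquad x^0-\bar x^0=0 .$$

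Here $\|W-J\|=\sqrt\rho\le1-\tau$ for $\tau=(1-\rho)/2$. By (8),

$$\|x-\bar x\|_K\le\frac{\alpha\|h\|_K}\tau+\frac{\alpha\|\eta_x\|_K}{\sqrt\tau}\le\frac{C\alpha}{1-\rho}+C\sigma\sqrt\alpha\,\sqrt{\frac\alpha{1-\rho}}\le C\varepsilon .$$

*Lag of the average.* By (5),

$$\bar x^{k+1}-z^{k+1}=(1-\gamma)(\bar x^k-z^k)-\alpha\bar s^k,\qquad \bar x^0-z^0=0 .$$

By (8) with $\tau=\gamma=c\alpha$,

$$\|\bar x-z\|_K\le\frac\alpha\gamma\|\bar h\|_K+\frac{\alpha\|\eta_x\|_K}{\sqrt\gamma}\le\frac1c\|\bar h\|_K+C\varepsilon .$$

Adding the bounds on $\|x-\bar x\|_K$ and $\|\bar x-z\|_K$ gives (11). ∎

### E. Proof of Lemma 3

Put $d^k=|x^k-z^k|$, $e_i^k=\theta_i^k-\theta_i^*(z^k)$ and $q_i^k=v_i^k-v_i^*(z^k)$. By (5),

$$z^{k+1}\ \text{is }\mathcal F^k\text{-measurable},\qquad \|z^{k+1}-z^k\|\le\min\{\beta,\lambda\}\,d^k.\tag{16}$$

The fluctuations of $e^{k+1}$ and $q^{k+1}$ are therefore exactly $-\beta\eta_\theta^k$ and $-\lambda\eta_v^k$. Their conditional means are

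$$\begin{aligned}
\mathbb E_ke_i^{k+1}&=(I-\beta\tilde H_i^k)e_i^k-\beta G_i(x_i^k,\theta_i^*(z^k))+\theta_i^*(z^k)-\theta_i^*(z^{k+1}),\\
\mathbb E_kq_i^{k+1}&=(I-\lambda H_i^k)q_i^k-\lambda R_i(x_i^k,\theta_i^k,v_i^*(z^k))+v_i^*(z^k)-v_i^*(z^{k+1}),
\end{aligned}$$

where $H_i^k=H_i(x_i^k,\theta_i^k)$ and $\tilde H_i^k=\int_0^1H_i(x_i^k,\theta_i^*(z^k)+te_i^k)\,dt$. Both matrices lie between $\mu I$ and $\ell I$. Thus Proposition 1 and (16) give

$$\begin{aligned}
|\mathbb E_ke^{k+1}|&\le(1-\mu\beta)|e^k|+2L\beta\,d^k,\\
|\mathbb E_kq^{k+1}|&\le(1-\mu\lambda)|q^k|+2L\lambda\,(d^k+|e^k|).
\end{aligned}$$

Apply (8) with $\tau=\mu\beta$ and with $\tau=\mu\lambda$. The initial terms are at most $C/\sqrt{\alpha(K+1)}$, and the noise terms are at most $C\sigma\sqrt\alpha$ by Lemma 2. With $\kappa=2L/\mu$, we obtain

$$\|e\|_K\le\kappa\|d\|_K+C\varepsilon,\qquad \|q\|_K\le\kappa(\|d\|_K+\|e\|_K)+C\varepsilon,$$

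and hence

$$\|d\|_K+\|e\|_K+\|q\|_K\le(1+\kappa)^2\|d\|_K+C\varepsilon.\tag{17}$$

Finally, the last line of (6) gives

$$\|\bar S^k-\nabla\Phi(\bar x^k)\|\le\|\bar S^k-\nabla\Phi(z^k)\|+Ld^k\le2L\,(d^k+|e^k|+|q^k|).$$

Take the norm $\|\cdot\|_K$, apply (17), and replace $\bar S$ by $\bar h$ using (15). This proves (12). ∎

### F. Proof of Theorem 1

If $\varepsilon>\varepsilon_0$, then $\|\nabla\Phi(\bar x)\|_K^2\le L^2\le(L/\varepsilon_0)^2\varepsilon^2$. If $\varepsilon\le\varepsilon_0$, then Lemmas 2 and 3 and $c\ge2A$ give

$$\|\bar h-\nabla\Phi(\bar x)\|_K^2\le\Big(\frac12\|\bar h\|_K+C\varepsilon\Big)^2\le\frac12\|\bar h\|_K^2+2C^2\varepsilon^2 .$$

Insert this into (10). The terms in $\bar h$ cancel, and $L\alpha\|\eta_x\|_K^2\le C\varepsilon^2$ by Lemma 2. In both cases,

$$\|\nabla\Phi(\bar x)\|_K^2\le\frac{2\Delta}{\alpha(K+1)}+C\varepsilon^2,$$

which gives (13) by the definition of $\varepsilon$.

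Now write (14) as $\alpha=\min\{u,a_1,a_2\}$. Then

$$\frac1{\alpha(K+1)}+\alpha\sigma^2+\frac{\alpha^2}{(1-\rho)^2}\le\frac1{u(K+1)}+\left[\frac1{a_1(K+1)}+a_1\sigma^2\right]+\left[\frac1{a_2(K+1)}+\frac{a_2^2}{(1-\rho)^2}\right].$$

The first bracket is a constant multiple of $\sigma(K+1)^{-1/2}$, and it is absent when $\sigma=0$. The second is a constant multiple of $(1-\rho)^{-2/3}(K+1)^{-2/3}$. Both constants depend only on $r_0,r_1,r_2$, which proves (2). ∎
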